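# Power Allocation Games on Signed Networks: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhang, Li, and Mei introduced a stochastic process in which countries on a finite, undirected signed network gain, lose, and reallocate bounded integer amounts of power. They proved that, under random activation, it reaches an equilibrium almost surely from every initial state. Their proof uses seven lemmas and a trajectory built in four phases. We give a self-contained proof of the same theorem from two short lemmas. First, every change made by a country that is not in danger raises one lexicographic potential. Second, a state at which no such change is possible is an equilibrium. It follows that, with $n$ countries and power cap $K$, every state has a feasible path to an equilibrium of fewer than $2n(K+1)^2$ steps. We also give a short extremal proof of their existence theorem for pure Nash equilibria of the static game.

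*Index Terms—* Signed networks, power allocation, Nash equilibrium, weak potential, almost-sure convergence.

## I. Introduction

### A. Background and motivation

In a power-allocation game, each country divides its power among a reserve, support for its friends, and attacks on its enemies. The resulting balance leaves each country safe, precarious, or in danger. In the *coevolutionary power-strategy* (COPS) dynamics of Zhang, Li, and Mei [1], these outcomes feed back into the budgets: safe countries grow and countries in danger shrink.

The main convergence theorem [1, Theorem 3] says that this feedback almost surely comes to rest. This is not evident, since a country may abandon a friend for a larger gain, and since the budgets keep changing. The purpose of this paper is to derive the theorem from a single monotone quantity.

### B. Literature review

Li and Morse [2] formulated the power-allocation game and constructed equilibria in which attacks are reciprocated exactly and friends exchange no support. Zhang, Li, and Mei [1] allowed countries to trade one neighbor's fate against another's. They proved that equilibria of the same form still exist, by iterating a three-case "preferable adjustment" that raises the number of precarious countries.

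To our knowledge, the only earlier proof of convergence of the COPS dynamics is the one in [1]. It steers the process into two nested sets of states and then runs two phases that withdraw attacks. Its longest step shows that these last phases create no new profitable move, by tracing a hypothetical move backward along the trajectory. Initial states with no precarious country need a separate construction.

We keep several ideas from [1] and prove each of them where it is used:

- A country not in danger can always preserve its utility (Lemma 3 there).
- Its moves cannot reduce the number of precarious countries (Lemma 5).
- Total support falls when a precarious country gains utility without raising that number (proof of Lemma 7).
- If some countries are in danger, one of them is attacked by a country that is not (Lemma 2). Such attacks are withdrawn one unit at a time in Algorithm 1.
- Almost-sure convergence reduces to reachability of an equilibrium (Lemma 4).

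The general method is also classical. A function that can be raised by some move at every non-equilibrium state is called a weak potential. See Monderer and Shapley [3] for potentials, Young [4] for weak acyclicity, and Kukushkin [5] and Milchtaich [6] for weak potentials. No result of [1]–[6] is assumed in our proofs.

### C. Statement of contributions

First, we prove the convergence theorem of [1] for the same update rules and for every network, power cap, and initial state. The new step is to rank states by the number of precarious countries, then by low total support, then by high total reserve. *Every* change made by a country not in danger raises this rank. The order of such moves is therefore irrelevant, and it does no harm if one of them creates a new profitable move. This removes the phases, the nested sets, the separate initial case, and the backward argument. In addition, one identity between indicators replaces the case analysis behind [1, Lemma 5].

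Second, the same potential shows that an equilibrium can always be reached in fewer than $2n(K+1)^2$ steps. This bounds the length of a feasible path, not the hitting time of the random process.

Third, we prove the static existence theorem [1, Theorem 1] by one extremal choice, with no iteration and no best-response lemma.

### D. Organization

Section II treats the static game. Section III defines the dynamics and proves convergence; it uses Sections II-A and II-B but not II-C. Section IV concludes, and the Appendix proves a corollary.

## II. Static Model: The Power-Allocation Game

### A. Basic notations and definitions

We write $\mathbb N=\{0,1,2,\dots\}$, $\mathbb 1\{\cdot\}$ for an indicator, and $\operatorname{tr}$ for the trace. The countries form the set $\mathcal V=\{1,\dots,n\}$. Country $i$ has disjoint sets of friends $\mathcal F_i$ and enemies $\mathcal A_i$. Both relations are symmetric, and $i\in\mathcal F_i$. The neighbors of $i$ form the set $\mathcal N_i=(\mathcal F_i\cup\mathcal A_i)\setminus\{i\}$. Put $\sigma_{ij}=1$ for $j\in\mathcal F_i$ and $\sigma_{ij}=-1$ for $j\in\mathcal A_i$.

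### B. Model setup

A *strategy matrix* is a matrix $X=(x_{ij})\in\mathbb N^{n\times n}$ with $x_{ij}=0$ for $j\notin\mathcal F_i\cup\mathcal A_i$. Row $i$ is the allocation of country $i$. Its sum $p_i(X)$ is the *power* of $i$, and $x_{ii}$ is the *reserve* of $i$.

**Definition 1 (Safety states and utility).** Let

$$
s_i(X)=\sum_{j\in\mathcal F_i}x_{ji}+\sum_{j\in\mathcal A_i}(x_{ij}-x_{ji}). \tag{1}
$$

Country $i$ is *safe*, *precarious*, or *in danger* according as $s_i(X)$ is positive, zero, or negative. Its utility is

$$
u_i(X)=(n+1)\,\mathbb 1\{s_i(X)\ge0\}+\sum_{j\in\mathcal N_i}\mathbb 1\{\sigma_{ij}s_j(X)\ge0\}. \tag{2}
$$

This is the utility of [1, Section III-A], with the two terms for $i$ itself combined. It represents exactly the preference of [1, Definition 2]. Staying out of danger comes first, followed by the number of friends not in danger plus enemies not safe.

We use the number of precarious countries and the total support:

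$$
N_p(X)=\sum_{i\in\mathcal V}\mathbb 1\{s_i(X)=0\},\qquad
\mathrm{Aid}(X)=\sum_{i\in\mathcal V}\ \sum_{j\in\mathcal F_i\setminus\{i\}}x_{ij}.
$$

Suppose that $Y$ agrees with $X$ outside row $i$, and write $\Delta f=f(Y)-f(X)$ for any function $f$. Then (1) gives

$$
\Delta s_i=\Delta p_i-\Delta\mathrm{Aid},\qquad
\sigma_{ij}\,\Delta s_j=y_{ij}-x_{ij}\quad(j\in\mathcal N_i), \tag{3}
$$

and all other $s_j$ are unchanged.

In the *static game*, powers $p_1,\dots,p_n\in\mathbb N$ are fixed, and $\mathbf\Theta$ is the set of strategy matrices with these row sums. A matrix $X\in\mathbf\Theta$ is a *pure Nash equilibrium* if no country $i$ can raise $u_i$ by changing only row $i$ within $\mathbf\Theta$.

### C. Existence of Nash equilibrium

As in [1], call $X\in\mathbf\Theta$ *no-support-no-danger* (NSND) if $X=X^\top$ and $\mathrm{Aid}(X)=0$. For such a matrix, (1) reduces to $s_k(X)=x_{kk}\ge0$ for all $k$.

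**Theorem 1 (Existence; [1, Theorem 1]).** *Every static game has an NSND pure Nash equilibrium. In particular, it has an equilibrium with no country in danger and no support between distinct friends.*

*Proof.* The NSND matrices form a finite set containing $\operatorname{diag}(p_1,\dots,p_n)$. Choose one, $X$, with the most zeros on its diagonal. Suppose that country $i$ has a profitable deviation $Y$. No country is in danger under $X$, so the gain must come from enemies. Thus

$$
S=\{j\in\mathcal A_i: s_j(Y)\le0\}\quad\text{has more elements than}\quad\{j\in\mathcal A_i:x_{jj}=0\}.
$$

For $j\in\mathcal A_i$, put $c_j=x_{jj}+x_{ij}$. By (3), $s_j(Y)=c_j-y_{ij}$, so $\sum_{j\in S}c_j\le p_i$. Hence we can choose integers $0\le a_j\le c_j$ for $j\in\mathcal A_i$ with

$$
a_j=c_j\quad(j\in S),\qquad \sum_{j\in\mathcal A_i}a_j=\min\Big\{p_i,\sum_{j\in\mathcal A_i}c_j\Big\}.
$$

Obtain $Z$ from $X$ by setting

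$$
z_{ij}=z_{ji}=a_j,\quad z_{jj}=c_j-a_j\quad(j\in\mathcal A_i),\qquad z_{ii}=p_i-\sum_{j\in\mathcal A_i}a_j.
$$

The row sums are unchanged, so $Z$ is NSND. Its diagonal vanishes on $S$ and is unchanged outside $\mathcal A_i\cup\{i\}$. If $x_{ii}=0$, then $\sum_{j\in\mathcal A_i}c_j\ge\sum_{j\in\mathcal A_i}x_{ij}=p_i$, so $z_{ii}=0$ too. Thus $Z$ has more diagonal zeros than $X$, a contradiction. $\blacksquare$

**Remark 1.** The matrix $Z$ is a version of the preferable adjustment of [1]. Here the deviation itself supplies the set $S$, so there is no need to sort the enemies or to prove that a greedy choice is optimal.

## III. Dynamic Model: Coevolution of Powers and Strategies

### A. Model setup and notation

Fix an integer $K\ge1$. The state space $\mathbf\Omega$ is the finite set of strategy matrices whose row sums are at most $K$.

At each step one country is activated at random. We take this to mean that, given the past, each country is activated with probability at least some fixed $\delta>0$. This covers the Markov chain of [1], with uniform activation or any other fixed positive activation probabilities.

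When $i$ is activated at state $X$, its power becomes

$$
p_i^+=\begin{cases}
\min\{p_i(X)+1,K\},& s_i(X)>0,\\
p_i(X),& s_i(X)=0,\\
\max\{p_i(X)-1,0\},& s_i(X)<0.
\end{cases}
$$

Let $\mathbf\Omega_0$ consist of the $Y\in\mathbf\Omega$ that agree with $X$ outside row $i$ and have $p_i(Y)=p_i^+$. The next state is drawn uniformly from a set $\mathbf U_i(X)$ given by the four rules of [1].

**Rule 1.** Only members of $\mathbf\Omega_1$ are allowed. These are the $Y\in\mathbf\Omega_0$ such that, for all $j\in\mathcal N_i$,

$$
y_{ij}\le\begin{cases}x_{ij},&\sigma_{ij}s_j(X)\ge0,\\ x_{ij}+|s_j(X)|,&\sigma_{ij}s_j(X)<0.\end{cases}
$$

**Rule 2.** If $\mathbf\Omega_2=\{Y\in\mathbf\Omega_1:\Delta u_i>0\}$ is nonempty, then $\mathbf U_i(X)=\mathbf\Omega_2$.

**Rule 3.** Otherwise, $\mathbf U_i(X)$ is the first nonempty set, if any, among

$$
\begin{aligned}
\mathbf\Omega_3&=\{Y\in\mathbf\Omega_1:\ \Delta u_i=0,\ \ y_{ij}\le x_{ij}\ (j\in\mathcal A_i),\ \ y_{ij}=x_{ij}\ (j\in\mathcal F_i\setminus\{i\})\},\\
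\mathbf\Omega_4&=\{Y\in\mathbf\Omega_1:\ \Delta u_i=0\}.
\end{aligned}
$$

**Rule 4.** If all three sets are empty, then $\mathbf U_i(X)=\mathbf\Omega_1$.

Holding all power in reserve satisfies Rule 1, so $\mathbf U_i(X)$ is never empty. A state $X$ is an *equilibrium* if $\mathbf U_i(X)=\{X\}$ for every $i$.

### B. Convergence analysis

**Theorem 2 (Convergence; [1, Theorem 3]).** *From every initial state $X(0)\in\mathbf\Omega$, the COPS dynamics of Section III-A reach an equilibrium in finite time with probability one.*

The proof rests on one definition and two lemmas.

**Definition 2 (Potential).** For $X\in\mathbf\Omega$, let

$$
\Phi(X)=\big(N_p(X),\ -\mathrm{Aid}(X),\ \operatorname{tr}X\big).
$$

Triples are compared lexicographically, that is, by the first coordinate in which they differ.

**Lemma 1 (Ascent).** *If $s_i(X)\ge0$ and $Y\in\mathbf U_i(X)\setminus\{X\}$, then $\Phi(Y)>\Phi(X)$.*

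*Proof.* Adding $p_i^+-p_i(X)\ge0$ to $x_{ii}$ gives a member of $\mathbf\Omega_3$. Hence $Y\in\mathbf\Omega_2\cup\mathbf\Omega_3$. In particular $u_i(Y)\ge u_i(X)\ge n+1$, so $s_i(Y)\ge0$ by (2).

For $j\in\mathcal N_i$, Rule 1 and (3) give $\sigma_{ij}s_j(Y)\le\max\{\sigma_{ij}s_j(X),0\}$. Therefore the last indicator in the identity

$$
\mathbb 1\{s_j=0\}=\mathbb 1\{\sigma_{ij}s_j\ge0\}-\mathbb 1\{\sigma_{ij}s_j>0\}
$$

does not increase from $X$ to $Y$. Summing over $\mathcal N_i$ shows that the number of precarious neighbors of $i$ grows by at least $\Delta u_i$.

The only other country whose safety state can change is $i$. If it ceases to be precarious, then $\Delta p_i=0$ and $\Delta s_i>0$, so $\Delta\mathrm{Aid}<0$ by (3). Consequently,

$$
\Delta N_p\ \ge\ \Delta u_i-\mathbb 1\{\Delta\mathrm{Aid}<0\}. \tag{4}
$$

If $Y\in\mathbf\Omega_2$, then $\Delta u_i\ge1$. By (4), either $\Delta N_p>0$, or $\Delta N_p=0$ and $\Delta\mathrm{Aid}<0$.

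If $Y\in\mathbf\Omega_3$, then $\Delta\mathrm{Aid}=0$, and (4) gives $\Delta N_p\ge0$. In row $i$, no off-diagonal entry increases and the sum does not decrease. Since $Y\ne X$, this forces $y_{ii}>x_{ii}$, so the trace increases.

In both cases $\Phi(Y)>\Phi(X)$. $\blacksquare$

**Lemma 2 (Terminal states).** *Suppose that $\mathbf U_i(X)=\{X\}$ for every $i$ with $s_i(X)\ge0$. Then no country is in danger under $X$, and so $X$ is an equilibrium.*

*Proof.* Suppose that $D=\{j:s_j(X)<0\}$ is nonempty. When (1) is summed over $D$, the attacks within $D$ cancel. Dropping the remaining nonnegative terms gives

$$
0>\sum_{j\in D}s_j(X)\ \ge\ -\sum_{j\in D}\ \sum_{i\in\mathcal A_j\setminus D}x_{ij}.
$$

So some $i\notin D$ has an enemy $j\in D$ with $x_{ij}\ge1$. Since $\mathbf U_i(X)=\{X\}$, we have $p_i^+=p_i(X)$ and $\mathbf\Omega_2=\varnothing$ for this $i$.

Obtain $Y$ from $X$ by moving one unit from $x_{ij}$ to $x_{ii}$. By (3), $s_j(Y)=s_j(X)+1\le0$ and every other $s_k$ is unchanged. Hence $\Delta u_i=0$, and $Y\in\mathbf\Omega_3=\mathbf U_i(X)$. This contradicts $\mathbf U_i(X)=\{X\}$. $\blacksquare$

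*Proof of Theorem 2.* Fix $X\in\mathbf\Omega$. Among the states reachable from $X$ in zero or more steps, let $X^*$ maximize $\Phi$. By Lemma 1, $X^*$ satisfies the hypothesis of Lemma 2, so it is an equilibrium.

Thus every state has a path to an equilibrium of at most $L=|\mathbf\Omega|$ steps. Each step of such a path has conditional probability at least $\delta/L$, and equilibria are absorbing. The probability that no equilibrium has been reached by time $mL$ is therefore at most $\big(1-(\delta/L)^L\big)^m$, which tends to zero as $m\to\infty$. $\blacksquare$

The two lemmas also describe the equilibria and the paths leading to them. The following statements are proved in the Appendix; the Nash property is also noted in [1, Remark 3].

**Corollary 1.** *For the dynamics of Section III-A, the following hold.*

1. *At every equilibrium $X$, no country is in danger, and $X$ is a pure Nash equilibrium of the static game with powers $p_i(X)$.*
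2. *Starting from any state, let countries not in danger make state-changing updates, in any order, for as long as possible. This ends at an equilibrium after fewer than $2n(K+1)^2$ updates.*

## IV. Conclusion and Further Discussion

The COPS dynamics converge because countries not in danger can only raise $\Phi$ when they change the state, and one of them can always change it until an equilibrium is reached. Moves by countries in danger may lower $\Phi$, but they never have to be analyzed. For the same reason, Corollary 1 does not give a polynomial bound on the expected convergence time under random activation. We do not settle whether such a bound holds. The argument uses integrality and the cap $K$, and, like that of [1], it does not cover the real-valued variant simulated there.

## Appendix: Proof of Corollary 1

*Statement 1.* Lemma 2 shows that no country is in danger. For each $i$, the equality $\mathbf U_i(X)=\{X\}$ gives $p_i^+=p_i(X)$ and $\mathbf\Omega_2=\varnothing$. Suppose that $i$ has a profitable deviation $Y$ in the static game, so that $Y\in\mathbf\Omega_0$.

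We use a truncation that appears in the proof of [1, Theorem 3]. Lower each $y_{ij}$ that violates Rule 1 to its bound, add the excess to $y_{ii}$, and call the result $Z\in\mathbf\Omega_1$. By (3), every neighbor $j$ whose entry was lowered satisfies

$$
\sigma_{ij}s_j(Z)=\max\{\sigma_{ij}s_j(X),0\}\ge0.
$$

The other neighbors have $s_j(Z)=s_j(Y)$. Also $s_i(Z)\ge s_i(Y)$, since the power is unchanged and support has not increased. Hence $u_i(Z)\ge u_i(Y)>u_i(X)$, so $Z\in\mathbf\Omega_2$, a contradiction.

*Statement 2.* Put

$$
W(X)=(K+1)^2N_p(X)-(K+1)\,\mathrm{Aid}(X)+\operatorname{tr}X.
$$

An update alters one row, so it changes each of $\mathrm{Aid}$ and $\operatorname{tr}$ by at most $K$. We have $(K+1)^2-(K+1)K-K=1$ and $(K+1)-K=1$. Hence every update that raises $\Phi$ raises $W$ by at least one. By Lemma 1, this applies to all the updates in the statement. On $\mathbf\Omega$,

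$$
-nK(K+1)\le W\le n(K+1)^2+nK,
$$

and this interval has length $2n(K+1)^2-n$. The sequence therefore stops after fewer than $2n(K+1)^2$ updates. By Lemma 2, its last state is an equilibrium. $\blacksquare$
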